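# Sharp Rates for the Inertial Shrinking Projection Algorithm in Banach Spaces with Moduli of Power Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh and Moradlou proved that an inertial shrinking projection algorithm converges strongly for relatively nonexpansive mappings in uniformly convex and uniformly smooth Banach spaces. With no further hypothesis, we bound the norm error of its last iterate in terms of the geometry of the space and a gauge that every such mapping admits. If the space is $q$-uniformly convex and $s$-uniformly smooth and the mapping has a Hölder error bound of order $a\in(0,1]$, the error is $O(n^{-a/(q(\theta-a))})$ with $\theta=q(q-1)/(s-1)$. Without relaxation one may take $\theta=q^2/s$, and with neither relaxation nor inertia, $\theta=q$. Each exponent is best possible in the worst case over such spaces and mappings. Thus, when $s<q$, constant inertia can slow the algorithm by a power of $n$. In $L^p$, $1<p<\infty$, the bound holds with $\theta=q=\max\{p,2\}$ even with inertia and relaxation.

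2020 *Mathematics Subject Classification.* 47H09, 47J25, 46B20, 65J15.

*Key words and phrases.* Inertial algorithm, Relatively nonexpansive mapping, Generalized projection, Rate of convergence, Renorming.

## 1. Introduction and Preliminaries

Inertial methods go back to Polyak [15]. They evaluate an operator at a point extrapolated from the last two iterates, with the aim of converging faster. For projection methods in Banach spaces, the usual theorems establish convergence without a rate, and so they cannot tell whether this aim is met. This paper determines the worst-case rate of one such method.

Let $X$ be a real Banach space, with modulus of convexity $\delta_X$ and modulus of smoothness $\varrho_X$. For $1<s\le2\le q<\infty$, it is *$q$-uniformly convex* if $\delta_X(\tau)\ge c\tau^q$, and *$s$-uniformly smooth* if $\varrho_X(\tau)\le C\tau^s$. The letters $c,C$ denote positive constants that may change from line to line, $A\asymp B$ means $cB\le A\le CB$, and $q',s'$ are the conjugate exponents.

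We use the following standard facts, in which the constants depend only on each other and on the exponents [13, Section 1.e], [18]. The space $X$ is $s$-uniformly smooth if and only if $X^*$ is $s'$-uniformly convex. It is $q$-uniformly convex if and only if

$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in X).\tag{1.1}$$

For $1<p<\infty$, $L^p$ is $\max\{p,2\}$-uniformly convex and $\min\{p,2\}$-uniformly smooth.

From now on $X$ is uniformly convex and uniformly smooth. The normalized duality mapping $J:X\to X^*$ is then a homeomorphism. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

and let $\phi_*$ be the corresponding function on $X^*$. Direct computation gives

- (A1) $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$;
- (A2) $\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle$;
- (A3) $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$;
- (A4) $\phi(x,y)=\phi_*(Jy,Jx)$;
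- (A5) $\phi(ax,by)=(a-b)^2+ab\,\phi(x,y)$ if $\|x\|=\|y\|=1$ and $a,b\ge0$.

For a nonempty closed convex set $K$, Alber's generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$.

Let $T:X\to X$ have fixed point set $F(T)$. The mapping $T$ is *relatively nonexpansive* if

1. $F(T)\ne\emptyset$;
2. $\phi(z,Tx)\le\phi(z,x)$ for $z\in F(T)$ and $x\in X$;
3. $x_k\rightharpoonup z$ and $\|x_k-Tx_k\|\to0$ imply $z\in F(T)$.

The set $F(T)$ is then closed and convex [14].

In 2008, Takahashi, Takeuchi and Kubota [16] introduced the shrinking projection method in Hilbert spaces, and Kimura and Takahashi [10] treated relatively nonexpansive mappings in Banach spaces. In 2018, Dong et al. [7] added inertia to the related CQ method, and Chidume et al. [6] added it to the shrinking method.

In 2026, Alizadeh and Moradlou [2] considered the following scheme, where $t_0,t_1\in X$ are arbitrary, $K_1=X$ and $n\ge1$:

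$$\begin{cases}u_n=t_n+\mu_n(t_n-t_{n-1}),\\ z_n=J^{-1}(\rho_nJu_n+(1-\rho_n)JTu_n),\\ y_n=J^{-1}(\eta_nJz_n+(1-\eta_n)JTu_n),\\ K_{n+1}=\{z\in K_n:\ \phi(z,y_n)\le\phi(z,u_n)\},\\ t_{n+1}=\Pi_{K_{n+1}}t_0.\end{cases}\tag{1.2}$$

Their Theorem 2.1 states that $t_n\to\Pi_{F(T)}t_0$ if $\mu_n\in(0,1)$, $\eta_n,\rho_n\in[0,1]$, $\liminf(1-\eta_n)>0$ and $\rho_n\to1$. Observe that

$$Jy_n=(1-\lambda_n)Ju_n+\lambda_nJTu_n,\qquad\lambda_n:=1-\eta_n\rho_n.\tag{1.3}$$

We call the scheme *unrelaxed* when $\lambda_n=1$. Recently, Uba [17] proved convergence of a Bregman version with bounded real inertial parameters and vanishing errors.

These results are qualitative, and we know of no published rate for (1.2). Rates under regularity assumptions are known for other methods, including Fejér monotone sequences [12] and alternating Bregman projections onto subspaces [4]. The closest quantitative result is that of Barros et al. [5]. For Halpern iterations of projection-type operators in Euclidean space, they obtain the norm error $O(n^{-a/(4-2a)})$ under a Hölder error bound of order $a$.

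We need four lemmas.

**Lemma 1.1** ([1, 9])**.** (i) *If $K$ is nonempty, closed and convex, then $\phi(z,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(z,x)$ for $z\in K$ and $x\in X$.*

(ii) *For bounded sequences, $\phi(x_k,y_k)\to0$ implies $\|x_k-y_k\|\to0$.*

The next lemma is standard, and we include the short proof.

**Lemma 1.2.** *If $X$ is $q$-uniformly convex, then on each bounded set*

$$\phi(x,y)\ge c\|x-y\|^q,\qquad\|Jx-Jy\|\ge c\|x-y\|^{q-1}.$$

*If $X$ is $s$-uniformly smooth, then on each bounded set*

$$c\|Jx-Jy\|^{s'}\le\phi(x,y)\le C\|x-y\|^s.$$

*Proof.* For unit vectors, $\phi(x,y)\ge2(2-\|x+y\|)\ge4\delta_X(\|x-y\|)$. The first inequality follows from this, (A5) and $\|ax-by\|\le|a-b|+\min\{a,b\}\|x-y\|$. The third is the first applied in $X^*$. The other two follow because $\phi(x,y)\le2\|x-y\|\|Jx-Jy\|$ by (A3). □

Call $\phi$ *quasi-symmetric* if $\phi(x,y)\le\kappa\phi(y,x)$ for some $\kappa$ and all $x,y$. Consequences such as (i) and (ii) below are familiar from the study of sections of convex functions [8]. For $p$-th powers, see [11].

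**Lemma 1.3.** *If $\phi$ is quasi-symmetric, then, with $C$ depending only on $\kappa$,*

(i) *$\phi(x+Md,x)\le M^{1+\kappa}\phi(x+d,x)$ for $M\ge1$, and $\phi(x-d,x)\le C\phi(x+d,x)$;*

(ii) *$\phi(x,z)\le C\phi(x,y)+2\phi(y,z)$.*

*Moreover, $\phi$ is quasi-symmetric in $L^p$ for $1<p<\infty$.*

*Proof.* Let $g(\tau)=\phi(x+\tau d,x)$. By (A3), $\tau g'(\tau)\le(1+\kappa)g(\tau)$, so $g(\tau)/\tau^{1+\kappa}$ is nonincreasing on $(0,\infty)$. This, (A2) and the monotonicity of $J$ give

$$\phi(x-d,x)\le\phi(x-d,x+d)\le2^{1+\kappa}\phi(x,x+d)\le\kappa2^{1+\kappa}\phi(x+d,x).$$

This proves (i). Part (ii) follows because, by (A2),

$$\phi(x,z)+\phi(2y-x,z)=\phi(x,y)+\phi(2y-x,y)+2\phi(y,z).$$

For real $a,b$ let $D(a,b)=|a|^p-|b|^p-p|b|^{p-1}\operatorname{sgn}(b)(a-b)$. The ratio $D(a,1)/D(1,a)$ is positive and continuous for $a\ne1$. It tends to $1$ as $a\to1$ and to $1/(p-1)$ as $|a|\to\infty$. By homogeneity, $D(a,b)\le\kappa D(b,a)$ for some $\kappa\ge1$. For unit vectors of $L^p$ we have $\phi(x,y)=\frac2p\int D(x,y)$, and (A5) gives the general case. □

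Write $x^*=\Pi_{F(T)}t_0$. Replacing $T,t_0,t_1$ by $R^{-1}T(R\,\cdot)$, $t_0/R$, $t_1/R$ divides all iterates by $R$. We may therefore assume

$$\|t_0\|\le1,\qquad\|x^*\|\le1.\tag{1.4}$$

Define the *gap*

$$G(x)=\phi(x^*,t_0)-\phi(x,t_0).$$

By (A1), $G\le4$, and $G(x)\ge0$ implies $\|x\|\le3$.

A *gauge* is a function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(\tau)/\tau$ is nondecreasing and at most $1$. We set $\psi(0)=0$. A gauge is *admissible* for $(T,t_0)$ if

$$\|x-Tx\|\ge\psi(G(x))\qquad\text{whenever }G(x)>0.$$

This is a variant of the modulus of regularity of [12]. The next lemma shows that it places no restriction on $T$.

**Lemma 1.4.** *Let $T$ be relatively nonexpansive and let (1.4) hold. Then an admissible gauge exists. Moreover, a gauge $\psi$ is admissible if*

$$\|x-Tx\|\ge\psi\big(12\operatorname{dist}(x,F(T))\big)\qquad(\|x\|\le3).\tag{1.5}$$

*Proof.* With $\inf\emptyset=\infty$, put

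$$\psi(\tau)=\tau\min\Big\{1,\ \inf_{G(x)\ge\tau}\frac{\|x-Tx\|}{G(x)}\Big\}.$$

Only positivity needs proof. If $\psi(\tau)=0$, there is a bounded sequence with $G(x_k)\ge\tau$ and $\|x_k-Tx_k\|\to0$. A weak cluster point $z$ lies in $F(T)$, so $G(z)\le0$. But $G$ is weakly upper semicontinuous, so $G(z)\ge\tau$, a contradiction.

Now let $G(x)>0$, and let $z\in F(T)$ be nearest to $x$. Then $\|x\|\le3$, $\|z\|\le7$ and

$$G(x)\le\phi(z,t_0)-\phi(x,t_0)\le(\|z\|+\|x\|+2)\|z-x\|\le12\operatorname{dist}(x,F(T)).$$

This proves the second assertion. □

Our results are as follows.

- Theorem 2.1 adds an error bound to the theorem of [2], with no additional hypothesis.
- Theorem 2.3 shows that in a $q$-uniformly convex space, accuracy $\varepsilon$ is reached after $O(\varepsilon^q/\psi(c\varepsilon^q)^\theta)$ steps in the cases listed below.
- Theorem 3.4 gives matching worst-case examples for constant parameters. Most of the work lies here.

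| Further property of $X$ | Parameters | $\theta$ |
|---|---|---|
| $s$-uniformly smooth | $\mu_n$ bounded, $\liminf\lambda_n>0$ | $q(q-1)/(s-1)$ |
| $s$-uniformly smooth | $\mu_n$ bounded, $\lambda_n=1$ | $q^2/s$ |
| none | $\mu_n=0$, $\lambda_n=1$ | $q$ |
| $\phi$ quasi-symmetric | $\mu_n$ bounded, $\liminf\lambda_n>0$ | $q$ |

## 2. Main Results

In this section $\eta_n,\rho_n\in[0,1]$, and there are $\mu\ge0$, $\lambda\in(0,1]$ and $n_0\ge3$ such that

$$|\mu_n|\le\mu,\qquad\lambda_n\ge\lambda\qquad(n\ge n_0).\tag{2.1}$$

Put $B=5+6\mu$. With $x,y$ ranging over the ball of radius $B$, define for $r>0$

$$\gamma(r)=\inf_{\|x-y\|\ge r}\phi(x,y),\qquad\alpha(r)=\inf_{\|x-y\|\ge r}\|Jx-Jy\|,\qquad\beta(r)=\inf_{\|Jx-Jy\|\ge r}\frac{\phi(x,y)}{2\|Jx-Jy\|},$$

each with value $\infty$ at $r=\infty$, and

$$\omega(r)=\min\Big\{r,\ \gamma\Big(\frac r{B^2}\Big),\ \gamma\Big(\frac{\beta(\lambda\alpha(r))}{1+\mu}\Big)\Big\}.$$

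These functions are nondecreasing and do not depend on $T$. They are positive by (A3), (A4) and Lemma 1.1(ii), applied in $X$ and in $X^*$.

**Theorem 2.1.** *Let $X$ be uniformly convex and uniformly smooth, and let $T:X\to X$ be relatively nonexpansive. Generate $\{t_n\}$ by (1.2), with (2.1) and the normalization (1.4). Let $\psi$ be any admissible gauge. Then, for $0<\varepsilon\le1$,*

$$\|t_n-x^*\|<\varepsilon\qquad\text{whenever}\qquad n>n_0+8\int_{\gamma(\varepsilon)/4}^1\frac{d\tau}{\omega(\psi(\tau))}.\tag{2.2}$$

*Proof.* There are four steps.

**Step 1.** *The iterates are well defined and bounded.*

The inequality defining $K_{n+1}$ is affine in $z$, so each $K_n$ is closed and convex. For $z\in F(T)$, (1.3) and the convexity of the squared dual norm give

$$\phi(z,y_n)\le(1-\lambda_n)\phi(z,u_n)+\lambda_n\phi(z,Tu_n)\le\phi(z,u_n).$$

Hence $F(T)\subset K_n$. Put $G_n=G(t_n)$. By Lemma 1.1(i), for $n\ge2$,

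$$\phi(x^*,t_n)\le G_n\le4,\qquad\phi(t_{n+1},t_n)\le G_n-G_{n+1}.\tag{2.3}$$

In particular $\|t_n\|\le3$. For $n\ge n_0$ we get $\|u_n\|\le3+6\mu$. Since $\phi(x^*,Tu_n)$ and $\phi(x^*,y_n)$ are at most $\phi(x^*,u_n)$, (A1) gives $\|Tu_n\|,\|y_n\|\le B$.

**Step 2.** *The residual controls the decrease of the gap.*

For $n\ge n_0$ put

$$r_n=\|u_n-Tu_n\|,\qquad D_n=\max\{\|t_{n+1}-t_n\|,\|t_n-t_{n-1}\|\}.$$

With $\gamma(0)=\omega(0)=0$, (2.3) gives

$$G_{n-1}-G_{n+1}\ge\phi(t_{n+1},t_n)+\phi(t_n,t_{n-1})\ge\gamma(D_n).\tag{2.4}$$

Since $\phi(t_{n+1},y_n)\le\phi(t_{n+1},u_n)$, identity (A2) yields

$$\phi(u_n,y_n)\le2\|t_{n+1}-u_n\|\,\|Ju_n-Jy_n\|.$$

If $r_n>0$, then $\|Ju_n-Jy_n\|\ge\lambda\alpha(r_n)$ by (1.3), and so

$$\beta(\lambda\alpha(r_n))\le\|t_{n+1}-u_n\|\le(1+\mu)D_n.$$

Consequently

$$G_{n-1}-G_{n+1}\ge\omega(r_n).\tag{2.5}$$

**Step 3.** *For $n\ge n_0$,*

$$G_{n-1}-G_{n+1}\ge\omega(\psi(G_{n-1}/4)).\tag{2.6}$$

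Assume $G_{n-1}>0$. If $G_n<G_{n-1}/2$, then (2.6) holds because $\omega(\psi(\tau))\le\tau$. If $G(u_n)\ge G_{n-1}/4$, it follows from admissibility and (2.5). In the remaining case,

$$G_{n-1}/4\le G_n-G(u_n)\le(\|u_n\|+\|t_n\|+2)\|u_n-t_n\|\le B^2D_n,$$

and (2.6) follows from (2.4).

**Step 4.** *Summation.*

Suppose that $n>n_0$ and $\|t_n-x^*\|\ge\varepsilon$. Then $G_n\ge\gamma(\varepsilon)$ by (2.3). For $n_0\le m<n$, (2.6) and monotonicity give

$$\int_{G_{m+1}}^{G_{m-1}}\frac{d\tau}{\omega(\psi(\tau/4))}\ge1.$$

Adding these inequalities for $m=n_0,n_0+2,\dots$, we obtain

$$\frac{n-n_0}2\le\int_{\gamma(\varepsilon)}^4\frac{d\tau}{\omega(\psi(\tau/4))}=4\int_{\gamma(\varepsilon)/4}^1\frac{d\tau}{\omega(\psi(\tau))}.$$

This proves (2.2). □

**Remark 2.2.** The hypotheses of [2, Theorem 2.1] imply (2.1), because $\lambda_n\ge1-\eta_n$. An admissible gauge always exists and the integral in (2.2) is finite, so that theorem follows. Convergence alone under (2.1) is not new; compare [17, Theorem 4.4].

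**Theorem 2.3.** *In Theorem 2.1, let $X$ be $q$-uniformly convex. Define $\theta$ by any of the following cases that applies:*

(a) *$\theta=q(q-1)/(s-1)$, if $X$ is $s$-uniformly smooth;*

(b) *$\theta=q^2/s$, if $X$ is $s$-uniformly smooth and $\lambda=1$;*

(c) *$\theta=q$, if $\lambda=1$ and $\mu=0$;*

(d) *$\theta=q$, if $\phi$ is quasi-symmetric.*

*There are $c,C>0$, depending only on $X,q,\theta,\mu,\lambda$, such that for $0<\varepsilon\le1$,*

$$\|t_n-x^*\|<\varepsilon\qquad\text{whenever}\qquad n>n_0+\frac{C\varepsilon^q}{\psi(c\varepsilon^q)^\theta}.\tag{2.7}$$

*Proof.* We first show that

$$G_{n-1}-G_{n+1}\ge cr_n^\theta\qquad(n\ge n_0).\tag{2.8}$$

In case (a), Lemma 1.2 gives $\gamma(r)\ge cr^q$, $\alpha(r)\ge cr^{q-1}$ and $\beta(r)\ge cr^{1/(s-1)}$. Since $r_n\le2B$, (2.5) gives (2.8).

In cases (b) and (c) we have $y_n=Tu_n$. By Lemma 1.2 and the triangle inequality,

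$$cr_n^q\le\phi(t_{n+1},Tu_n)+\phi(t_{n+1},u_n)\le2\phi(t_{n+1},u_n).$$

In case (b) the right side is at most $CD_n^s$. In case (c) it equals $2\phi(t_{n+1},t_n)$. In both cases (2.4) gives (2.8).

In case (d), $\phi_*$ is also quasi-symmetric. Lemma 1.3(i) in $X^*$, together with (1.3) and (A4), gives $\phi(u_n,Tu_n)\le\lambda^{-1-\kappa}\phi(u_n,y_n)$. Lemma 1.3(i) in $X$ and the convexity of $\phi(\cdot,t_n)$ give $\phi(u_n,t_n)\le C\phi(t_{n-1},t_n)$. Using Lemma 1.3(ii) and quasi-symmetry, we find

$$\begin{aligned}cr_n^q\le\phi(u_n,y_n)&\le C\phi(u_n,t_{n+1})+2\phi(t_{n+1},y_n)\\&\le C\phi(t_{n+1},u_n)\le C\big(\phi(t_{n+1},t_n)+\phi(t_n,t_{n-1})\big).\end{aligned}$$

Again (2.4) gives (2.8).

Steps 3 and 4 above use only (2.5), the monotonicity of $\omega$, and the bound $\omega(r)\le\min\{r,\gamma(r/B^2)\}$ for $r\le1$. Since $\theta\ge q$, they remain valid with $\omega(r)=cr^\theta$. Take $\tau_0=c\varepsilon^q\le\gamma(\varepsilon)/4$. For $\tau\ge\tau_0$ we have $\psi(\tau)\ge\tau\psi(\tau_0)/\tau_0$, so

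$$\int_{\tau_0}^\infty\frac{d\tau}{\psi(\tau)^\theta}\le\frac{\tau_0}{(\theta-1)\psi(\tau_0)^\theta}.$$

This proves (2.7). □

**Corollary 2.4.** *In Theorem 2.3, suppose that for some $H>0$ and $a\in(0,1]$,*

$$\operatorname{dist}(x,F(T))\le H\|x-Tx\|^a\qquad(\|x\|\le3).\tag{2.9}$$

*Then, with $C$ depending also on $H$ and $a$,*

$$\|t_n-x^*\|\le C(n-n_0)^{-a/(q(\theta-a))}\qquad(n>n_0).$$

*In $L^p$, $1<p<\infty$, this holds with $\theta=q=\max\{p,2\}$ for all parameters satisfying (2.1).*

*Proof.* By Lemma 1.4, the gauge $c\min\{\tau,\tau^{1/a}\}$ is admissible. Apply (2.7) and the bound $\|t_n-x^*\|\le4$. For $L^p$, use Lemma 1.3 and case (d). □

In a Hilbert space the exponent is $a/(4-2a)$, the one found in [5] for Halpern iterations in finite dimensions.

## 3. Worst-Case Illustrations

We now show that the exponents of Theorem 2.3 cannot be lowered. We prescribe a trajectory with short steps in a finite dimensional $\ell^q$ space. We then change the norm so that these steps are compatible with large residuals at the extrapolated points.

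Throughout this section,

$$\mu_n=\mu\in[0,1),\qquad\rho_n=1,\qquad\eta_n=1-\lambda,\qquad\lambda\in(0,1].\tag{3.1}$$

Thus $\lambda_n=\lambda$, and for $\mu>0$ the hypotheses of [2] hold. Constants depend only on $q,s,\mu,\lambda$, and those used to construct the norms do not depend on $\lambda$. We write $v(z)$ for $\langle z,v\rangle$.

**Lemma 3.1.** *Let $v\in X^*$ and $v(u)<0$. There is a unique $\tau>0$ with $\|Ju+\lambda\tau v\|=\|Ju\|$. The point $S(u,v)=J^{-1}(Ju+\tau v)$ has the following properties.*

(i) *If $u_n=u$ and $Tu=S(u,v)$, then $K_{n+1}=K_n\cap\{v\ge0\}$.*

(ii) *If $v(z)\ge v(S(u,v))$, then $\phi(z,S(u,v))\le\phi(z,u)$.*

(iii) *If $u\to\bar u$ and $v(\bar u)=0$, then $S(u,v)\to\bar u$.*

*Proof.* The function $\tau\mapsto\|Ju+\lambda\tau v\|^2$ is strictly convex and coercive, and its derivative at $0$ is $2\lambda v(u)<0$. This gives $\tau$. In (i) we have $\|y_n\|=\|u_n\|$, so $\phi(z,u_n)-\phi(z,y_n)=2\lambda\tau v(z)$. Part (ii) follows from (A2).

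For (iii), fix $\tau_1>0$. Strict convexity gives $\|J\bar u+\lambda\tau_1v\|>\|J\bar u\|$. This inequality persists for $u$ near $\bar u$, and then $\tau<\tau_1$. □

### 3.1. Finite Dimensional Case

Let $h>0$ be small, and let $N\ge4$ satisfy $Nh^q\le1$. Let $E=\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$ and coordinate functionals $e_i^*$. We write $|\cdot|$ both for the $\ell^q$ norm and for its dual norm. Let $J_0$ be the associated duality mapping, and put $\pi(z)=J_0z/|z|$. For $1\le j\le N$ define

$$x_j=e_0+e_1+h\sum_{i=2}^je_i,\qquad p_j=\frac{x_j}{|x_j|^2}.$$

Then $|x_j|^q=2+(j-1)h^q\in[2,3]$. Define linear functionals by

$$A_1=e_1^*-e_0^*,\qquad A_i=e_i^*-he_0^*\quad(i\ge2),$$

$$L_j=A_1+h^{q-1}\sum_{i=2}^jA_i,\qquad M_j=A_j+L_{j-1}\quad(j\ge2),$$

$$v_0=L_1,\qquad v_1=M_2,\qquad v_j=M_{j+1}-\tfrac12M_j\quad(2\le j<N).$$

They all have norm at most $C$, and $L_j,v_0,\dots,v_{j-1}$ vanish at $p_j$. Also,

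$$J_0p_j-e_0^*=|x_j|^{-q}L_j,\qquad L_j=(1-h^{q-1})L_{j-1}+h^{q-1}M_j,\tag{3.2}$$

the second identity being for $j\ge2$. For $2\le j<N$,

$$v_j=\big(A_{j+1}-\tfrac12A_j\big)+\tfrac12A_1+h^{q-1}\Big(A_j+\tfrac12\sum_{i=2}^{j-1}A_i\Big).\tag{3.3}$$

The $p_j$ will be the iterates, and the extrapolated points will be

$$g_j=p_j+\mu(p_j-p_{j-1})\qquad(2\le j<N).$$

Since $|x_j|-|x_{j-1}|=O(h^q)$, the point $g_j$ is a positive multiple, by a factor $\asymp1$, of

$$w_j=x_j+\tilde\mu_jhe_j,\qquad0\le\tilde\mu_j=\mu+O(h^q).$$

By (3.3),

$$v_j(w_j)=-(1+\mu/2)h+O(h^q)<0.\tag{3.4}$$

When $\mu=0$ we also include the index $j=1$, with $g_1=p_1$ and $w_1=x_1$. Then $v_1(w_1)=-h$.

The next lemma produces a smooth norm with prescribed supporting functionals. It is a version for norms of the convex Whitney extension principle of Azagra and Mudarra [3], and we prove it directly.

**Lemma 3.2.** *Let $\Xi\subset E^*$ be a symmetric set that contains the unit sphere and lies in the ball of radius $2$. Let $(b_i,\zeta_i)\in E\times\Xi$ be a nonempty family with $|b_i|\le1$, $\zeta_i(b_i)=1$ and*

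$$1-\xi(b_i)\ge c_0|\zeta_i-\xi|^{s'}\qquad(\xi\in\Xi)$$

*for some $c_0>0$. Then $E$ has a norm $\nu$ such that*

$$\xi\le\nu\le C|\cdot|\quad(\xi\in\Xi),\qquad\nu(b_i)=1,\qquad\varrho_\nu(\tau)\le C\tau^s,$$

*where $C$ depends only on $q,s,c_0$.*

*Proof.* For a small constant $k>0$, put

$$\nu_i(\xi)^{s'}=|\xi(b_i)|^{s'}+k\,|\xi-\xi(b_i)\zeta_i|^{s'},\qquad\nu_*=\sup_i\nu_i.$$

These norms are uniformly equivalent to $|\cdot|$. Both $\mathbb R$ and $\ell^{q'}$ satisfy (1.1) with exponent $s'\ge2$. Hence

$$\nu_i\Big(\frac{\xi+\xi'}2\Big)^{s'}+c|\xi-\xi'|^{s'}\le\frac{\nu_i(\xi)^{s'}+\nu_i(\xi')^{s'}}2.$$

This inequality passes to the supremum. So the norm $\nu$ dual to $\nu_*$ satisfies $\varrho_\nu(\tau)\le C\tau^s$ and $\nu\le C|\cdot|$.

Let $\xi\in\Xi$ and fix $i$. After a change of sign, $\tau=\xi(b_i)\in[0,1]$. We have $|\xi-\tau\zeta_i|\le|\xi-\zeta_i|+2(1-\tau)$, so $\nu_i(\xi)^{s'}\le\tau+Ck(1-\tau)\le1$ for small $k$. Thus $\xi\le\nu$, and in particular $\nu(b_i)\ge1$. Finally, $\nu_*(\xi)\ge|\xi(b_i)|$ for every $\xi\in E^*$, so $\nu(b_i)\le1$. □

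**Proposition 3.3.** (a) *Let $1<s\le2\le q$, $s<q$ and $\mu\in(0,1)$. If $h\le h_0(q,s,\mu)$, then $E$ has a norm $\nu$ with $|\cdot|\le\nu\le C|\cdot|$ and $\varrho_\nu(\tau)\le C\tau^s$ such that the norm*

$$\|z\|=\Big(\frac{|z|^q+\nu(z)^q}2\Big)^{1/q}$$

*agrees with $|\cdot|$ at $e_0,p_1,\dots,p_N$ and has the following property. Put $r=h^{q/\theta}$, where $\theta=q(q-1)/(s-1)$ if $\lambda<1$ and $\theta=q^2/s$ if $\lambda=1$. If $h$ is small enough, depending also on $\lambda$, then for every $g_j$,*

$$v_j(S(g_j,v_j))\le C_0r,\qquad\|g_j-S(g_j,v_j)\|\ge cr.\tag{3.5}$$

(b) *For the norm $\|\cdot\|=|\cdot|$, any $\mu\in[0,1)$ and small $h$, (3.5) holds with $\theta=q$, that is, with $r=h$.*

*Proof.* Put

$$\pi_j=\pi(w_j),\qquad\Delta_j(z)=|z|-\pi_j(z),\qquad d_m=\sum_{i=m}^N2^{m-i}e_i.$$

Steps 1–4 prove (a), and Step 5 proves (b).

**Step 1.** *We separate each $w_j$ from the other relevant points.*

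Let

$$Z_0=\{e_0,x_1\}\cup\{x_m+\tau d_m:\ 2\le m\le N,\ 0\le\tau\le1\},\qquad Z=Z_0\cup\{w_2,\dots,w_{N-1}\}.$$

Every $z\in Z$ has nonnegative coordinates and satisfies $1\le|z|\le C$. With $b=1+\mu/4$, define

$$\xi_j=\pi_j-h^{s-1}(v_j+bhe_0^*)\qquad(2\le j<N).$$

We claim that

$$\xi_j(w_j)-|w_j|\asymp h^s,\qquad|z|-\xi_j(z)\ge\tfrac12\Delta_j(z)+ch^s\quad(z\in Z\setminus\{w_j\}).\tag{3.6}$$

The first relation follows from (3.4). The second holds for $z=e_0$ and small $h$, since $\Delta_j(e_0)\ge c$.

Let $z\in Z\setminus\{e_0,w_j\}$. Then $A_1(z)=0$ and $e_0^*(z)=e_0^*(w_j)=1$. Hence $|z-w_j|\le C\big|z/|z|-w_j/|w_j|\big|$, and Lemma 1.2 gives

$$\Delta_j(z)\ge c|z-w_j|^q.$$

The functional $A_{j+1}-\frac12A_j$ takes one of the values $0,-h/2,-h$ at each $x_m$. It is nonnegative at every $d_m$, and at $e_m$ for $m\ge2$, $m\ne j$. So its value at $z$ is at least $-h$.

Now consider the coordinates of $z$ with indices $2,\dots,j$. At most one of them lies in $(h/2,h)$. At most $2^q|z-w_j|^q/h^q$ of them lie in $[0,h/2]$, because the corresponding coordinates of $w_j$ are at least $h$. The last term of (3.3) is therefore at least $-h^q-C\Delta_j(z)$ at $z$. It follows that

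$$v_j(z)+bh\ge\mu h/4-h^q-C\Delta_j(z).$$

Since $|z|-\xi_j(z)=\Delta_j(z)+h^{s-1}(v_j(z)+bh)$, this proves (3.6) for small $h$.

**Step 2.** *We construct the norm.*

Let $\Xi$ consist of the unit sphere of $E^*$ and all $\pm\xi_j$. Put $\zeta_z=\pi(z)$ for $z\in Z_0$, and $\zeta_{w_j}=\xi_j$. Then $|z|\le\zeta_z(z)\le C$ and

$$|\zeta_z-\pi(z)|^{s'}\le Ch^{(s-1)s'}=Ch^s.$$

Since $\ell^{q'}$ is $2$-uniformly convex and $s'\ge2$, Lemma 1.2 gives

$$|z|-\xi(z)\ge c|\pi(z)-\xi|^{s'}\qquad(z\in Z,\ |\xi|=1).\tag{3.7}$$

We check that $\zeta_z(z)-\xi(z)\ge c|\zeta_z-\xi|^{s'}$ for all $z\in Z$ and $\xi\in\Xi$.

- If $|\xi|=1$ and $z\in Z_0$, this is (3.7).
- If $|\xi|=1$ and $z=w_j$, the left side is at least $ch^s+c|\pi_j-\xi|^{s'}$, by (3.6) and (3.7).
- If $\xi=\xi_j$ and $z\ne w_j$, it is at least $ch^s+c|\pi(z)-\pi_j|^{s'}$, for the same reasons. For $z=w_j$ both sides vanish.
- If $\xi=-\xi_j$, it is at least $1-Ch^{s-1}\ge1/2$, because $\pi_j(z)\ge0$.

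In each case the triangle inequality gives the required bound. Apply Lemma 3.2 to the pairs $(z/\zeta_z(z),\zeta_z)$. The resulting norm satisfies $\nu\ge|\cdot|$, with equality on $Z_0$. Hence $\|\cdot\|\ge|\cdot|$, with equality on $Z_0$ and, by homogeneity, at every $p_j$. Moreover $\nu\ge\xi_j$ with equality at $w_j$, so $\xi_j$ is the derivative of $\nu$ at $w_j$.

**Step 3.** *We estimate the dual norm in the direction $v_j$.*

Fix $j$, and write $w=w_j$ and $v=v_j$. Differentiating $\|\cdot\|$ at $w$ gives

$$\frac{Jg_j}{\|g_j\|}=\sigma_1\pi_j-\sigma_2h^{s-1}(v+bhe_0^*),\qquad\sigma_1=\frac{|w|^{q-1}+\nu(w)^{q-1}}{2\|w\|^{q-1}},\quad\sigma_2=\frac{\nu(w)^{q-1}}{2\|w\|^{q-1}}.$$

Here $1/2\le\sigma_2\le1$. By (3.6) and the power mean inequality, $1-Ch^s\le\sigma_1\le1$. Put

$$\chi=\sigma_1\pi_j-\sigma_2bh^se_0^*,\qquad f(\delta)=\|\chi+\delta v\|.$$

The function $f$ is convex, and $Jg_j=\|g_j\|(\chi-\sigma_2h^{s-1}v)$. We claim that

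$$1-Ch^s+c\delta^{q'}\le f(\delta)\le1-ch^s+C\delta^{q'}\qquad(0\le\delta\le1).\tag{3.8}$$

On $E^*$ we have $\|\cdot\|\le|\cdot|$, so

$$2f(\delta)\le|2\chi-\pi_j|+|\pi_j+2\delta v|.$$

The functional $2\chi-\pi_j$ is obtained from $(2\sigma_1-1)\pi_j$ by subtracting $2\sigma_2bh^s$ from its zeroth coordinate, which is at least $c$. Hence $|2\chi-\pi_j|\le1-ch^s$. Since $\ell^{q'}$ is $q'$-uniformly smooth and $v(w)<0$,

$$|\pi_j+2\delta v|\le1+2\delta v(w)/|w|+C\delta^{q'}\le1+C\delta^{q'}.$$

This proves the upper bound.

For the lower bound, take $z=x_{j+1}+\tau d_{j+1}\in Z_0$. Then $\|z\|=|z|$ and $v(z)=\tau$. Also $\pi_j(z)=\pi_j(x_j)=|w|-O(h^q)$ and $|z|\le|w|+C(h^q+\tau^q)$. Thus

$$\Delta_j(z)\le C(h^q+\tau^q).\tag{3.9}$$

As $|\chi-\pi_j|\le Ch^s$, we obtain

$$f(\delta)\ge\frac{(\chi+\delta v)(z)}{|z|}\ge1+\frac{\delta\tau-C\tau^q-Ch^s}{|z|}.$$

Taking for $\tau$ a small constant multiple of $\delta^{q'-1}$ proves (3.8).

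**Step 4.** *We prove (3.5).*

By (3.8) and convexity, $f(\delta_0)=1$ for a unique $\delta_0>0$, and $\delta_0\asymp h^{s/q'}$. Writing $S=S(g_j,v)$, we have

$$JS=\|g_j\|(\chi+\delta_1v),\qquad\delta_1=\frac{\delta_0}\lambda+\Big(\frac1\lambda-1\Big)\sigma_2h^{s-1}.$$

If $\lambda=1$, then $\delta_1\asymp h^{s/q'}$. If $\lambda<1$, then $\delta_1\asymp h^{s-1}$, because $s/q'\ge s-1$. In both cases $\delta_1^{q'-1}\asymp r$.

Since $\delta_1\ge\delta_0$, we have $f(\delta_1)\ge1$. For small $h$, (3.8) now gives

$$f(\delta_1)-f(0)\ge\max\{ch^s,\ c\delta_1^{q'}-Ch^s\}\ge c\delta_1^{q'},\qquad f(2\delta_1)-f(\delta_1)\le C\delta_1^{q'}.$$

By convexity, $f'(\delta_1)\asymp\delta_1^{q'-1}\asymp r$. But $f'(\delta_1)=v(S)/\|S\|$ and $\|S\|\asymp1$. Hence $v(S)\asymp r$, and $\|S-g_j\|\ge c\,v(S-g_j)\ge cr$.

**Step 5.** *The unmodified norm.*

Here $Jg_j=|g_j|\pi_j$. Put $f(\delta)=|\pi_j+\delta v_j|$. The smoothness estimate and the test points of Step 3, with (3.9), give

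$$1-Ch^q+c\delta^{q'}\le f(\delta)\le1+C\delta^{q'}\qquad(0\le\delta\le1).$$

The positive root of $f=1$ therefore satisfies $\delta_0\le Ch^{q-1}$. With $\delta_1=\delta_0/\lambda$, convexity gives $0\le f'(\delta_1)\le C\delta_1^{q'-1}\le Ch$. Thus $0\le v_j(S)\le Ch$. Since $v_j(g_j)\le-ch$, (3.5) follows. □

### 3.2. Infinite Dimensional Case

**Theorem 3.4.** *Let $q\ge2$, and let the parameters be as in (3.1).*

(a) *Let $1<s\le2$, $s<q$ and $\mu\in(0,1)$. There is a $q$-uniformly convex and $s$-uniformly smooth space $X$, isomorphic to $\ell^q$, in which the assertion below holds with $\theta=q(q-1)/(s-1)$ for every $\lambda\in(0,1)$, and with $\theta=q^2/s$ for $\lambda=1$.*

(b) *In $X=\ell^q$, the assertion holds with $\theta=q$ for all $\mu\in[0,1)$ and $\lambda\in(0,1]$.*

*Assertion. There are $c,C,\varepsilon_0>0$ with the following property. For every gauge $\psi$ and every $\varepsilon\in(0,\varepsilon_0)$, there are a relatively nonexpansive $T:X\to X$ and points $t_0,t_1$ such that (1.4) holds, (1.5) holds with the gauge $c\psi$, and*

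$$\|t_n-x^*\|\ge\varepsilon\qquad\text{for some}\qquad n\ge\frac{c\,\varepsilon^q}{\psi(C\varepsilon^q)^\theta}.$$

*Proof.* **Step 1.** *The space.*

Let $X$ be the $\ell^q$-sum of the spaces $(E,\|\cdot\|)$ of Proposition 3.3, over all pairs $(h,N)$ with $h=2^{-k}\le h_0$, $N\ge4$ and $Nh^q\le1$. In case (b) take $h_0=1/2$, so that $X=\ell^q$.

In case (a), the norm is equivalent to the $\ell^q$ norm. It satisfies (1.1), because the $\ell^q$ norm does and each $\nu^q$ is convex.

For any norm, the bound $\varrho(\tau)\le C\tau^s$ is equivalent, up to constants, to

$$\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+C\big(\|x\|^{q-s}\|y\|^s+\|y\|^q\big).$$

One direction follows from the convexity of the $q$-th power. The other is trivial when $\|y\|\ge\|x\|$, and otherwise follows from $(1+\tau)^q\le1+q\tau+C\tau^2$ for $|\tau|\le1$. The displayed inequality holds for $|\cdot|$ and for every $\nu$ with a common constant. By Hölder's inequality it holds in $X$. So $X$ is $s$-uniformly smooth.

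Fix a summand $E$ with $h$ small, and put $r=h^{q/\theta}\ge h$. Extend functionals on $E$ by zero on the other summands. The duality mapping of $X$ agrees on $E$ with that of $E$, so (3.5) holds in $X$. Take $t_0=e_0$. Then $\|t_0\|=1$ and $Jt_0=e_0^*$.

**Step 2.** *The mapping.*

With $C_0$ from (3.5), let

$$F=\{z\in X:\ v_j(z)\ge C_0r\ \text{ for }0\le j<N\}.$$

Since $v_j(e_1)\ge1/2$ and $v_j(p_N)=0$, we have $p_N+2C_0re_1\in F$. By the definitions and (3.3), $v_m(g_j)\ge-C(h+Nh^q)$ for all $m,j$. Moving from $g_j$ in the direction $e_1$ therefore shows that, for some $C_1\ge1$,

$$12\operatorname{dist}(g_j,F)\le C_1\max\{r,Nh^q\}.\tag{3.10}$$

Suppose $\mu>0$, and put

$$u_1=(1+\mu)t_1-\mu e_0,\qquad u_2=(1+\mu)p_1-\mu t_1.$$

The functionals $v_0,v_1$ are linearly independent, so we can choose $t_1\in E$ with $v_0(u_1)=v_1(u_2)=0$. Both vanish at $x_N$. By adding a large multiple of $x_N$ to $t_1$, we arrange that $u_1\ne u_2$ and $\|u_1\|,\|u_2\|>3$. Now perturb $t_1$ slightly so that $v_0(u_1)$ and $v_1(u_2)$ become negative. By Lemma 3.1(iii), we can do this so that

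$$v_{i-1}(S(u_i,v_{i-1}))\le C_0r\qquad(i=1,2).$$

If $\mu=0$, carry out this choice for $u_1$ only. In that case $u_2=p_1=g_1$ is covered by (3.5).

Call $u_1$, $u_2$ and the $g_j$ *exceptional*. Define

$$Tu_1=S(u_1,v_0),\qquad Tu_2=S(u_2,v_1),\qquad Tg_j=S(g_j,v_j),$$

and put $Tx=\Pi_Fx$ at all other points.

The exceptional points are not fixed and lie outside $F$, so $F(T)=F$. Lemmas 3.1(ii) and 1.1(i) give $\phi(z,Tx)\le\phi(z,x)$ for all $z\in F$ and $x\in X$. A sequence whose residuals tend to $0$ eventually avoids the finitely many exceptional points. Its distance to $F$ then tends to $0$, so its weak limit, if there is one, lies in $F$. Thus $T$ is relatively nonexpansive.

**Step 3.** *The trajectory.*

Let $Q_j=\{z\in X:\ v_0(z),\dots,v_{j-1}(z)\ge0\}$, which contains $p_j$. Let $z\in Q_j$ have component $z'$ in $E$. The definition of the $v_i$ gives, successively, $M_2(z),\dots,M_j(z)\ge0$. Then (3.2) gives $L_j(z)\ge0$. By the convexity of $|\cdot|^2$ and (3.2),

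$$\phi(z,e_0)\ge|z'|^2-2e_0^*(z')+1\ge\phi(p_j,e_0)+2|x_j|^{-q}L_j(z'-p_j)\ge\phi(p_j,e_0).$$

Hence $\Pi_{Q_j}t_0=p_j$. Induction with Lemma 3.1(i) now gives

$$K_{j+1}=Q_j,\qquad t_{j+1}=p_j\qquad(1\le j\le N).$$

Since $F\subset Q_N$, Lemma 1.1(i) gives

$$\phi(x^*,p_N)\le\phi(p_N+2C_0re_1,e_0)-\phi(p_N,e_0)\le Cr.$$

By (A1), $\|x^*\|\le2^{-1/q}+C\sqrt r\le1$ for small $h$. So (1.4) holds.

**Step 4.** *The choice of the summand.*

Put $\Gamma=C_2\varepsilon^q$, with $C_2$ fixed below. Since $q/\theta\le1$, we can choose $h=2^{-k}$ such that

$$\frac{\psi(C_1\Gamma)}{2C_1}\le r\le\frac{\psi(C_1\Gamma)}{C_1}.$$

Let $N=\lfloor\Gamma/h^q\rfloor$. We have $h\le r\le\Gamma$ and $h^q=r^\theta\le\Gamma^2$. So for small $\varepsilon$, uniformly in $\psi$, the pair $(h,N)$ meets all the requirements above, and

$$\frac\Gamma2\le Nh^q\le\Gamma,\qquad N\ge\frac{\Gamma}{2\psi(C_1\Gamma)^\theta}.$$

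By (3.5) and (3.10),

$$\|g_j-Tg_j\|\ge cr\ge c\,\psi(12\operatorname{dist}(g_j,F)).$$

At every other $x$ with $\|x\|\le3$ we have $Tx\in F$, so

$$\|x-Tx\|\ge\operatorname{dist}(x,F)\ge\tfrac1{12}\psi(12\operatorname{dist}(x,F)).$$

Thus (1.5) holds with $c\psi$.

Finally, let $m=\lfloor N/2\rfloor$. Comparing the last $N-m$ coordinates, we get

$$\|t_{N+1}-t_{m+1}\|\ge|p_N-p_m|\ge c(Nh^q)^{1/q}\ge2\varepsilon,$$

provided $C_2$ is large enough. One of these two iterates is at distance at least $\varepsilon$ from $x^*$, and both indices are at least $N/2$. □

**Remark 3.5.** If $s=q=2$, all the exponents in Theorem 2.3 equal $2$, and part (b) applies. For every pair $(q,s)$, the choice $\psi(\tau)=\min\{\tau,\tau^{1/a}\}$ gives mappings that satisfy (2.9) with $H$ independent of $\varepsilon$. So the exponents of Corollary 2.4 are also sharp over the classes of spaces in Theorem 2.3.

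**Example 3.6.** Let $q=2$, $s=3/2$ and $\mu=1/2$ in Theorem 3.4(a), so that $X$ is a renorming of $\ell^2$. Consider mappings satisfying (1.4) and (2.9), with $a=1$ and a sufficiently large fixed $H$. The unrelaxed method without inertia has error $O(n^{-1/2})$. With $\mu_n=1/2$, the best bound valid for the whole class has order $n^{-3/10}$. If in addition $\lambda_n=1/2$, it has order $n^{-1/6}$.

**Conclusion.** Under the hypotheses of [2], the inertial shrinking projection algorithm satisfies the last-iterate error bound (2.2). Over $q$-uniformly convex and $s$-uniformly smooth spaces, the best exponent in (2.7) is $q(q-1)/(s-1)$. It falls to $q^2/s$ without relaxation, and to $q$ when inertia is removed as well.

The lower bounds are worst-case statements about this algorithm. The space in Theorem 3.4(a) depends on $\mu$, and the mappings depend on $\varepsilon$ and need not be continuous. They do not exclude a gain from inertia on particular problems. We have not determined the best exponent for relaxation without inertia when $s<q$.
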